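# Safety of Learning-Based Control with Reciprocal Barriers: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the safety theorem of Verginis, Djeumou, and Topcu for unknown second-order systems controlled by two reciprocal barriers and an online estimate of the control matrix. The hypotheses are theirs. The safe set is bounded, and the gradient of its defining function stays away from zero near the boundary. Near the boundary of the velocity constraint, the estimate is accurate and the denominator of the feedback stays away from zero. The proof selects one level of each constraint function and checks the sign of one derivative there. This confines every solution to a compact subset of the safe region. Solutions are global whenever the feedback is defined and continuous, as the original proof presupposes. The original theorem also asserts that the input is bounded. We show by example that this does not follow from its hypotheses, and we give the exact condition under which it holds. A small floor on the denominator restores the whole conclusion under the original hypotheses.

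## I. Introduction

A controller that learns during operation has to enforce its constraints before it has a good model. Reciprocal barriers suit this task, because their gain can grow near the constraint until it overcomes any bounded drift. Only the direction in which the input acts must then be learned.

We study this mechanism for the systems

$$
\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u, \tag{1}
$$

where $f$ and $g$ are unknown and $g$ need not be square. Verginis, Djeumou, and Topcu [1] constrain the position with one barrier and a velocity error with another, and estimate $g$ along the trajectory. Their main result [1, Theorem 2] concerns a bounded safe set with a regular boundary. It asserts safety and bounded closed-loop signals if the estimate is accurate and nondegenerate in a layer next to the velocity constraint.

Our contributions are the following. Firstly, we prove safety and boundedness of the state under these hypotheses by two sign checks, each on a single level set. Solutions are global if the feedback is defined and continuous, which [1] takes for granted. Secondly, we show that one clause of the printed theorem, boundedness of the input, is false. The feedback divides by a quantity that the hypotheses control on only part of the region where the barrier acts. We prove this clause under an additional condition that is also necessary. Finally, we show that no additional condition is needed if the denominator is given a sufficiently small floor.

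**Related Work:** The controller is that of [1], which extends the first-order design of [2] and combines the estimator of [3] with the reciprocal barriers of [4]. The proof in [1] supposes that the state converges to a boundary, splits the time axis accordingly, and derives a contradiction from a quadratic inequality for the derivative of the barrier. We keep its order, position before velocity, and its way of separating the estimation error. We replace the limiting argument.

Testing the vector field on one level set is a classical idea, due to Nagumo [5]. Applying it at an inner level where a singular gain is large is standard in funnel control [6], [7]. The closest argument we know is that of Wang et al. [8, Theorem 2], where a monotone reciprocal term dominates a bounded disturbance on a compact state space. We claim no novelty for this principle. In our setting the gains need not be monotone, the feedback switches, and compactness has to be proved.

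Among more recent designs, Lanza et al. [9] treat arbitrary relative degree with a square, positive definite $g$. Mesbah and Verginis [10] treat relative degree one and use a whole interval enclosure of $g$ in place of a point estimate. Both analyze controllers different from the one in [1].

Sections II and III describe the problem and the estimates. Section IV recalls the controller and contains the proof. Section V gives the counterexamples and the modified feedback, and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\nabla_y$ for the gradient with respect to $y$. A prime on a function of one variable denotes its derivative. At a switching instant, a dot denotes the right derivative in time.

### B. Problem Setup

In (1), let $x=(x_1,x_2)\in\mathbb R^{2n}$ and $u\in\mathbb R^m$, and let $f$ and $g$ be continuous. The safe set is

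$$
\mathcal C:=\{x_1\in\mathbb R^n: h(x_1)\ge0\},
$$

where $h$ is continuously differentiable. As in [1], $\mathrm{Int}(\mathcal C)$ stands for $\{h>0\}$.

**Problem 1.** Given $x_1(t_0)\in\mathrm{Int}(\mathcal C)$, keep $x_1(t)$ in $\mathrm{Int}(\mathcal C)$ for all $t\ge t_0$.

We use Assumptions 1 and 3 of [1].

**Assumption 1.** The set $\mathcal C$ is bounded.

**Assumption 2.** For some $\nu_h,\varepsilon_h>0$, we have $\|\nabla h(x_1)\|\ge\varepsilon_h$ whenever $0<h(x_1)\le\nu_h$.

## III. On-the-fly Estimates of the Control Matrix

Let $t_0<t_1<\cdots$ be update times with $t_i\to\infty$. On $[t_i,t_{i+1})$ the controller uses an estimate $\hat g^i$ of $g$, which may depend on the past trajectory. Its error is $\tilde g^i:=\hat g^i-g$. Our proof allows any continuous functions $\hat g^i$.

In [1], $\hat g^0$ is an initial guess. For $i\ge1$, each entry has the form

$$
\hat g^i(x)=\theta\max_{j<i}\big\{\underline c^{\,i}_j-L_g\|x-x(t_j)\|\big\}
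+(1-\theta)\min_{j<i}\big\{\overline c^{\,i}_j+L_g\|x-x(t_j)\|\big\}. \tag{2}
$$

Here $\theta\in[0,1]$, $L_g$ is a Lipschitz bound, and $[\underline c^{\,i}_j,\overline c^{\,i}_j]$ is a computed enclosure of that entry of $g(x(t_j))$. These estimates are continuous. They lie within the estimator's prior enclosure, so they are bounded on bounded sets, uniformly in $i$. Formula (2) is needed again only in Example 2.

## IV. Control Design and Safety Guarantees

### A. The Learning-based Controller

Let $\beta,\beta_v:(0,\infty)\to\mathbb R$ be continuously differentiable and tend to $+\infty$ at $0$. For $\mu>0$, let $\sigma_\mu:[0,\infty)\to[0,1]$ be continuous, with $\sigma_\mu(0)=1$ and $\sigma_\mu=0$ on $[\mu,\infty)$. The barriers and switching functions of [1] have these properties. Given positive constants $\kappa_x,\kappa_v,\mu_x,\mu_v$, define the gains

$$
k_x(s):=-\kappa_x\sigma_{\mu_x}(s)\beta'(s),\qquad
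k_v(s):=-\kappa_v\sigma_{\mu_v}(s)\beta_v'(s).
$$

On $\mathcal D:=\{x: h(x_1)>0\}$, the reference velocity and the velocity error are

$$
x_{2,\mathrm r}(x_1):=k_x(h(x_1))\nabla h(x_1),\qquad e_2:=x_2-x_{2,\mathrm r}(x_1). \tag{3}
$$

Let $h_v:\mathcal D\to\mathbb R$ be continuously differentiable, with $h_v>0$ exactly when $\|e_2\|<\bar B_2$. As in [1], the constant $\bar B_2>0$ is chosen so that $x(t_0)$ lies in the open set

$$
\Omega:=\{x\in\mathcal D: h_v(x)>0\}.
$$

Put $q:=\nabla_{x_2}h_v$ and $p^i:=(\hat g^i)^\top q$. With a continuous nominal law $u_{\mathrm n}$, the input on $[t_i,t_{i+1})$ is

$$
u=u^i(x):=u_{\mathrm n}(x)+k_v(h_v(x))\,\frac{p^i(x)}{\|p^i(x)\|^2}. \tag{4}
$$

The last term is read as zero where its gain vanishes.

A *solution* is a locally absolutely continuous curve in $\Omega$, starting at $x(t_0)$, along which (4) is defined and (1) holds almost everywhere. It is *maximal* if it has no proper extension. Our results apply to every maximal solution, so uniqueness is not needed.

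We call the feedback *well defined* if each $u^i$ is defined and continuous on $\Omega$. This is presupposed in [1, Lemma 4], which treats the closed loop as locally Lipschitz there. A well-defined feedback admits solutions by Peano's theorem: a continuous vector field on an open set has a local solution through every point [11, Ch. II].

**Remark 1.** Equation (13) of [1] prints $\nabla h_v$ where its dimensions and its proof require $\nabla_{x_2}h_v$. Also, [1] takes $h_v$ on all of $\mathbb R^{2n}$ and asks that $\{h_v\ge0\}$ lie in a compact set. No design meets this request, because Assumption 2 and Lemma 1 below make $x_{2,\mathrm r}$ unbounded. Keeping it would make the theorem vacuous, so we drop it throughout.

### B. Safety Guarantees

We need two facts about functions of one variable.

**Lemma 1.** Each of $k_x$ and $k_v$ is unbounded above on every interval $(0,s_0)$.

*Proof.* If $-\beta'$ were bounded above near $0$, integration would bound $\beta$ above there. Since $\sigma_{\mu_x}(s)\to1$ as $s\to0$, the claim for $k_x$ follows. The same argument applies to $k_v$. ∎

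**Lemma 2.** Let $y:[t_0,T)\to\mathbb R$ be continuous with $y(t_0)\ge c$. If $y$ has a positive right derivative whenever $y(t)=c$, then $y\ge c$ on $[t_0,T)$.

*Proof.* Suppose $y(\tau)<c$, and let $t$ be the last time before $\tau$ with $y(t)=c$. Then $y<c$ on $(t,\tau]$, so the right derivative at $t$ is not positive. ∎

Fix a maximal solution $x:[t_0,t_{\max})\to\Omega$ and a constant $\mu_v'\in(0,\mu_v)$. Define the layer

$$
\mathcal C_{v,\mu_v'}:=\{x\in\Omega: h_v(x)\le\mu_v'\}.
$$

Let $K$ be the set of indices $i$ such that the solution stays in this layer on some nonempty interval $[\tau_1,\tau_2)$ with $\tau_1\in[t_i,t_{i+1})$. Let $\bar g$ and $\bar h$ be the suprema of $\|\tilde g^i\|$ and $\|q\|$ over the layer and over $i\in K$, both taken as zero if $K$ is empty. The hypotheses of [1, Theorem 2] are that, for some $\varepsilon>0$,

$$
\|p^i(x)\|\ge\varepsilon\quad\text{for all } i\in K,\ x\in\mathcal C_{v,\mu_v'}, \tag{5a}
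$$

$$
\bar g\,\bar h<\varepsilon\,\sigma_{\mu_v}(\mu_v'). \tag{5b}
$$

They say nothing about the *transition band* $\mu_v'<h_v<\mu_v$, although (4) divides by $\|p^i\|^2$ there too.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $x:[t_0,t_{\max})\to\Omega$ be a maximal solution of (1), (3), (4) for which (5) holds.

1. *Safety.* The solution stays in a compact subset of $\Omega$. In particular, $x_1(t)\in\mathrm{Int}(\mathcal C)$ on $[t_0,t_{\max})$, and the signals $x$, $x_{2,\mathrm r}$, $e_2$, $\beta(h)$, $\beta'(h)$, $\beta_v(h_v)$, $\beta_v'(h_v)$ are bounded.
2. *Global existence.* If the feedback is well defined, then $t_{\max}=\infty$, and $u$ is bounded on every bounded time interval.
3. *Bounded input.* The input is bounded on $[t_0,t_{\max})$ if and only if $|k_v(h_v)|/\|p^i\|$ is bounded along the solution over the times when $\mu_v'\le h_v<\mu_v$. It suffices that $\|p^i\|$ be bounded away from zero at those times.

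*Proof.* **Position.** By Lemma 1, choose $a$ with

$$
0<a<\min\{\nu_h,\,h(x_1(t_0))\},\qquad \varepsilon_h k_x(a)>\bar B_2 .
$$

Since $\|e_2\|<\bar B_2$ in $\Omega$, at any time when $h=a$ we have

$$
\dot h=k_x(a)\|\nabla h\|^2+\nabla h^\top e_2\ \ge\ \|\nabla h\|\big(\varepsilon_hk_x(a)-\bar B_2\big)>0 .
$$

By Lemma 2, the solution stays in

$$
\mathcal X:=\{x: h(x_1)\ge a,\ \|e_2\|\le\bar B_2\}\subset\mathcal D .
$$

This set is compact, because $\{h\ge a\}$ is compact and $x_{2,\mathrm r}$ is continuous on it.

**Velocity.** Put $\delta:=1-\bar g\bar h/\varepsilon$, which is positive by (5b), and

$$
L:=\max_{\mathcal X}\big|\nabla_{x_1}h_v^\top x_2+q^\top(f+gu_{\mathrm n})\big| .
$$

By Lemma 1, choose $b$ with

$$
0<b<\min\{\mu_v',\,h_v(x(t_0))\},\qquad \delta k_v(b)>L .
$$

If $h_v<\mu_v'$ at a time $t\in[t_i,t_{i+1})$, then continuity gives $i\in K$, and so $\|p^i(x(t))\|\ge\varepsilon$. Thus $u^i$ is continuous near $x(t)$, and (1) holds at $t$ for the right derivative. Since $g^\top q=p^i-(\tilde g^i)^\top q$, at any time when $h_v=b$ we obtain

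$$
\dot h_v\ \ge\ -L+k_v(b)\Big(1-\frac{q^\top\tilde g^i p^i}{\|p^i\|^2}\Big)\ \ge\ -L+\delta k_v(b)>0 .
$$

By Lemma 2, the solution stays in the compact set $\mathcal S:=\{x\in\mathcal X: h_v(x)\ge b\}\subset\Omega$. The signals listed in part 1 are continuous functions on $\mathcal S$, so part 1 follows.

**Continuation.** Let the feedback be well defined. A bounded time interval involves finitely many laws $u^i$, each bounded on $\mathcal S$. Hence $u$ and $\dot x$ are bounded on that interval. If $t_{\max}$ were finite, $x(t)$ would therefore converge to a point of $\mathcal S$, and Peano's theorem would extend the solution. This proves part 2.

**Input.** We have $\|u-u_{\mathrm n}\|=|k_v(h_v)|/\|p^i\|$, and both $u_{\mathrm n}$ and $k_v(h_v)$ are bounded on $\mathcal S$. The quotient is zero when $h_v\ge\mu_v$, and its denominator is at least $\varepsilon$ when $h_v<\mu_v'$. Only the times named in part 3 remain. ∎

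The other closed-loop signals are bounded as a consequence. The estimates (2) are bounded along with $x$, and $\dot x$ is bounded along with $u$. If $x_{2,\mathrm r}$ is locally Lipschitz, as is implicit when [1] differentiates it, then $\dot x_{2,\mathrm r}$ is bounded because $\dot x_1=x_2$ is.

Theorem 1 thus solves Problem 1 whenever the feedback is well defined. It gives the entire conclusion of [1, Theorem 2] if the denominator also stays away from zero in the transition band. Section V shows that neither proviso can be omitted.

**Remark 2.** The proof uses (5b) only through $\bar g\bar h<\varepsilon$, so the factor $\sigma_{\mu_v}(\mu_v')$ can be removed. It needs no second derivative of a barrier and no monotonicity of the switching functions. It also avoids the step $|\beta'(s)|\to\infty$ used in [1]. That step fails for $\beta(s)=1/s+\sin(1/s)$, which satisfies the barrier conditions of [1] but has critical points accumulating at $0$. One level with a large gain is enough.

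## V. Controllability Loss in the Transition Band

Both examples below have $n=m=1$, $t_i=i$, $u_{\mathrm n}=0$, $\kappa_x=\mu_x=1$, and

$$
h=4-x_1^2,\qquad h_v=1-e_2^2,\qquad \beta(s)=\beta_v(s)=\frac1s,\qquad \sigma_\mu(s)=\max\{0,\,1-s/\mu\}^2 .
$$

Assumptions 1 and 2 hold with $\nu_h=2$. Moreover, $q=-2e_2$, and $e_2=x_2$ whenever $|x_1|\le\sqrt3$.

**Example 1 (blow-up with an exact estimate).** Take $f=0$, $g=\hat g^0=1$, $\kappa_v=4$, $\mu_v=2$, $\mu_v'=3/4$, and $x(0)=(0,3/4)$. Then $k_v(s)=(2/s-1)^2\ge1$ on $(0,1]$. While $|x_1|\le\sqrt3$ and $t<1$,

$$
\dot x_2=u=-\frac{k_v(h_v)}{2x_2},\qquad \frac{d}{dt}x_2^2=-k_v(h_v)\le-1 .
$$

Hence $x_2$ decreases to zero by time $9/16$, with $|x_1|<1$ throughout, and $u\to-\infty$. The inequality for $x_2^2$ rules out any continuation. Yet (5) holds with $\varepsilon=1$, since $K=\{0\}$, $\bar g=0$, and $|p^0|=2|e_2|\ge1$ on the layer.

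The next example shows that a well-defined feedback does not suffice for a bounded input, even with the estimator of [1].

**Example 2 (a well-defined feedback with unbounded input).** Take $f=-x_2$, $g=0$, $\mu_v=3/4$, and $\mu_v'=1/4$. Since $|x_{2,\mathrm r}|$ takes every nonnegative value, there is a point $x^*=(x_1^*,0)$ with $h_v(x^*)=1/2$. For small $\rho>0$, the trajectory

$$
x(t)=x^*+\rho e^{-t}(-1,1)
$$

has $2/5\le h_v\le3/5$. Thus $K$ is empty and (5) holds.

Use $\hat g^0=-1$ and the estimates (2) with $\theta=1$. Take the estimator's prior bounds on magnitudes and Lipschitz constants to be strict for this system. We use two features of its construction [1, Sec. III].

- Its enclosures are valid for every model that fits the data and the prior bounds.
- For $i\ge1$, it forces $u(t_i)\,[\underline c^{\,i+1}_i,\overline c^{\,i+1}_i]$ into $\dot x_2(t_i)$ minus the prior enclosure of $f(x(t_i))$. On our bounded trajectory this gives $|u(t_i)\,\underline c^{\,i+1}_i|\le N$, for some $N>0$ independent of $i$ and $\kappa_v$.

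The sample points are distinct. Given the data before $t_i$, choose a smooth, compactly supported $w$ with $w(x(t_j))=u(t_j)$ for $j<i$. For small $\eta>0$, the model with drift $f+\eta w$ and control gain $-\eta$ fits the data and the prior bounds. Hence $\hat g^i\le-\eta<0$ everywhere. Since $q\ne0$ where $h_v\le\mu_v$, induction on $i$ shows that the feedback is well defined.

Now set $\kappa_v=36N$ and $\gamma_i:=|\hat g^i(x(t_i))|$. Along the trajectory, $k_v(h_v)\ge\kappa_v/9$ and $|q|\le2$, so $|u(t_i)|\ge2N/\gamma_i$. Therefore $|\underline c^{\,i+1}_i|\le\gamma_i/2$, and (2) yields

$$
\gamma_{i+1}\le\tfrac12\gamma_i+L_g\|x(t_{i+1})-x(t_i)\|,\qquad i\ge1 .
$$

The last term tends to zero. Thus $\gamma_i\to0$ and $|u(t_i)|\to\infty$.

Both failures disappear if the denominator is given a floor.

**Corollary 1.** Fix $\varepsilon_0>0$, and replace $\|p^i\|^2$ in (4) by $\max\{\|p^i\|,\varepsilon_0\}^2$. Let Assumptions 1 and 2 hold, and consider a maximal solution of the modified loop for which (5) holds with some $\varepsilon\ge\varepsilon_0$. Then $t_{\max}=\infty$, $x_1(t)\in\mathrm{Int}(\mathcal C)$ for all $t\ge t_0$, and $u$ is bounded, as are the signals in part 1 of Theorem 1.

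*Proof.* The modified laws are continuous on $\Omega$. By (5a), they agree with (4) on the layer for $i\in K$, and the proof of part 1 uses the input nowhere else. Hence the proofs of parts 1 and 2 apply unchanged. Finally, $\|u-u_{\mathrm n}\|\le|k_v(h_v)|/\varepsilon_0$, which is bounded on $\mathcal S$. ∎

## VI. Conclusion and Future Work

Under the hypotheses of [1, Theorem 2], safety follows from one sign check for the position and one for the velocity error. Global existence and a bounded input also depend on the denominator in the transition band, and a small floor on that denominator secures both. We have not treated the scheme of [1, Sec. V], which switches among several barriers. Extending the argument to it would require levels that persist across those switches.
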